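# Exact Decay Rates of Conductance Moments for Thick Disordered Wires in the Orthogonal–Unitary Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the isotropic Brownian motion model of a disordered wire with $N$ channels, in which time-reversal symmetry is broken to an extent measured by a parameter $\kappa$. For $N\to\infty$, and wires much longer than $\ln N$ localization lengths, we determine the exponential rate of the conductance moment $\langle g^q\rangle$ for every $q>-1$ and every $\kappa>0$. This includes the decay rate of the average conductance. The problem reduces to four coupled partial differential equations, and we show that these separate. The rates are then fixed by the boundary conditions of two $2\times2$ systems of ordinary differential equations. For lengths between $(\ln N)^2$ and $N^2$ localization lengths, we prove that $\ln g$ is asymptotically Gaussian and find its variance in closed form. The relation $\mathrm{var}(\ln g)\simeq-2\langle\ln g\rangle$, which holds in both invariant classes, fails in the crossover.

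## 1. Introduction

Random matrix theory divides phase-coherent conductors into orthogonal, unitary and symplectic classes (OE, UE and SE) [1, 2]. A weak magnetic field carries a sample from the first class to the second. Pandey and Mehta [3] solved this crossover for energy levels. For chaotic cavities, a Brownian motion model of the scattering matrix was solved by Frahm and Pichard [4] and, for arbitrary leads, by Kumar and Pandey [5]. In a cavity with many channels the field alters the conductance $g$ only by a small correction.

In a long disordered wire the same symmetry breaking alters $g$ by an exponentially large factor. The invariant cases are understood through the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [6, 7] and the supersymmetric sigma model [8, 9]. Recent exact work on the unitary class includes [10, 11]. Let $x$ be the length in units of the zero-field localization length. For thick wires and $0\le q\le\frac12$,

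$$x^{-1}\ln\langle g^q\rangle\to 2q(q-1)\quad\text{(OE)},\qquad x^{-1}\ln\langle g^q\rangle\to q(q-1)\quad\text{(UE)},\tag{1}$$

and higher moments decay at the rate found at $q=\frac12$. These two parabolas contain the doubling of the localization length, the variance of $\ln g$ and the decay rate of $\langle g\rangle$.

Between the two classes the transmission eigenvalues no longer evolve autonomously, and much less is known. Approximate interpolations for the localization length were given in [12, 13]. Kolesnikov and Efetov [14] argued that the far tail of the averaged wave intensity has the unitary decay length in any nonzero field. Simulations [15, 16] found instead a single length that varies smoothly. To our knowledge, neither the decay rate of $\langle g\rangle$ nor the variance of $\ln g$ has been obtained exactly in the crossover.

Here we find the function that replaces (1) throughout the OE–UE crossover. Three ideas are borrowed. Averaging over one commuting and one anticommuting vector is Efetov's method [2]. Prolate spheroidal coordinates were used for the zero mode of the unitary wire by Skvortsov and Ostrovsky [17]. The form of our separated solution was suggested by the theory of commuting differential operators of rank two [18]. No result of these works is assumed.

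Section 2 defines the model and section 3 states the results. In section 4 the rates are identified with the principal eigenvalue of a transfer operator, and in section 5 this eigenvalue is found by separation of variables. Section 6 treats the fluctuations of $\ln g$, section 7 makes contact with earlier work, and section 8 concludes. The longer calculations are in the appendices.

## 2. The Brownian motion model

Let $W_\pm(x)$ be independent complex $N\times N$ Brownian motions with $W_\pm^T=\pm W_\pm$ and

$$dW_{ab}\,d\overline W_{cd}=(\delta_{ac}\delta_{bd}\pm\delta_{ad}\delta_{bc})\,dx,\qquad dW_{ab}\,dW_{cd}=0 .\tag{2}$$

The transfer matrix $M\in U(N,N)$ solves the Stratonovich equation

$$dM=\begin{pmatrix}0&dW\\ dW^\dagger&0\end{pmatrix}\circ M,\qquad W=W_++\frac{\kappa}{N}W_-,\qquad M(0)=1 .\tag{3}$$

At $\kappa=0$ this is the orthogonal DMPK model. As in [3], the field enters through the amplitude of an antisymmetric perturbation. We keep $\kappa>0$ fixed and take $N\ge2$. If $m_1,m_2$ are the upper blocks of $M$, the Landauer conductance is

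$$g=\mathrm{tr}\,(m_1^\dagger m_1)^{-1}\le N .\tag{4}$$

Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$ and $q$.

It is convenient to replace $g$ by a comparable quantity. Let $\varphi$ be a uniform phase and $\ell$ a uniform unit row vector, independent of each other and of $M$. Put

$$\psi=\binom{\psi_+}{\psi_-}=\frac{M}{\sqrt2}\binom{1}{e^{i\varphi}},\qquad \Gamma=\psi^\dagger\psi=2\psi_\pm^\dagger\psi_\pm,\qquad J=\ell\,\Gamma^{-1}\ell^\dagger .\tag{5}$$

**Lemma 1.** *For $-1<q<\frac12$ and every $M$, the average of $(J/g)^q$ over $\varphi$ and $\ell$ lies between $N^{-C}$ and $N^C$.*

*Proof.* The matrix $r=m_1^{-1}m_2$ is a strict contraction, and $\Gamma^{-1}=R(m_1^\dagger m_1)^{-1}R^\dagger$ with $R=(1+e^{i\varphi}r)^{-1}$. If $e$ is the top eigenvector of $\Gamma^{-1}$, then

$$\frac{|\ell e|^2}{4N}\le \frac Jg\le\|R\|^2 .$$

For $q<0$ the upper bound follows from $\langle|\ell e|^{2q}\rangle\le CN^{|q|}$. For $q>0$ and a unit vector $v$, the function $v^\dagger(1+\zeta r)^{-1}v$ has positive real part on $|\zeta|\le1$ and equals 1 at the origin. The mean value property of its $2q$-th power gives $\langle|v^\dagger Rv|^{2q}\rangle\le1/\cos\pi q$. Polarization then gives $\langle\|R\|^{2q}\rangle\le CN^2$. The lower bound follows by Hölder's inequality from the upper bound at a small exponent of the opposite sign. ∎

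## 3. Exact results for the OE–UE crossover

For real parameters $A,y_1,y_2$, consider the system on $w\ge1$

$$wU'=-(1-A)\tilde U-Aw^2G_1,\quad w\tilde U'=\tilde U-w^2(\kappa^2U+Ay_1G_1),\quad G_1=\frac{\tilde U-y_1U}{w^2-1},\tag{6}$$

and the system on $0\le z\le1$

$$zV'=V+(1-A)\tilde V+Az^2G_2,\quad z\tilde V'=z^2(\kappa^2V+Ay_2G_2),\quad G_2=\frac{\tilde V-y_2V}{z^2-1}.\tag{7}$$

Up to a factor, each has exactly one solution for which $G_1$, respectively $G_2$, is analytic at the point 1. We call $(A,y_1,y_2)$ *admissible* if this solution of (6) tends to zero as $w\to\infty$, and this solution of (7) has $V(0)=\tilde V(0)=0$. Write

$$Q(y)=Ay\,[1+(1-A)y].$$

**Theorem 1.** *Let $\kappa>0$. For every $q\le\frac12$ there is an admissible triple with*

$$Q(y_1+y_2)=q(1-q).\tag{8}$$

*Among these triples the quantity*

$$-2Ay_1\,[1+(1-A)(y_1+y_2)]\tag{9}$$

*has a largest value $\Lambda(q)$. It is attained on a curve of triples that is real-analytic in $q$ and passes through $(0,\kappa,\kappa\coth\kappa-1)$ at $q=0$. On this curve $y_1+y_2>0$ and*

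$$\Lambda(q)=2q(q-1)\,\frac{y_1}{y_1+y_2}.\tag{10}$$

*For $-1<q<\frac12$, all $N\ge2$ and all $x\ge0$,*

$$\big|\ln\langle g^q\rangle-x\Lambda(q)\big|\le C\,(\ln N+x/N).\tag{11}$$

*If $N\to\infty$ and $x/\ln N\to\infty$, then $x^{-1}\ln\langle g^q\rangle\to\Lambda(\min(q,\frac12))$ for every $q>-1$.*

In particular, the average conductance decays at the rate $-\Lambda(\frac12)$. For the second result, let $\mathsf L=\coth\kappa-1/\kappa$ and define

$$\dot y_1=2\kappa^2e^{4\kappa}\int_{4\kappa}^\infty e^{-u}\,\frac{du}{u},\qquad \dot y_2=\frac{\kappa^2}{2\sinh^4\kappa}\int_0^{2\kappa}\sinh^2u\,\frac{du}{u}-1 .\tag{12}$$

**Theorem 2.** *Let $\kappa>0$. Then $\gamma=-\Lambda'(0)$ and $\sigma^2=\Lambda''(0)$ are given by*

$$\gamma=\frac{2}{1+\mathsf L},\qquad \frac{\sigma^2}{2\gamma}=1+\frac{\dot y_2-\mathsf L\,\dot y_1}{\kappa^3(1+\mathsf L)^2(1+\coth\kappa)} .\tag{13}$$

*If $N\to\infty$ with $(\ln N)^2\ll x\ll N^2$, then $(\ln g+\gamma x)/\sqrt x$ converges, in law and in its first two moments, to a centred Gaussian of variance $\sigma^2$.*

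## 4. The transfer operator

Put $P=w^2-1$, $t=1-z^2$, $s=P/w^2$, $D=w\partial_w$ and $Z=z\partial_z$. Integrals without limits run over $w\ge1$, $0\le z\le1$, with measure $dw\,dz$.

### 4.1. Four generating functions

The change of basis $(\psi,\ell)\to(\psi G,\ell G)$ preserves $J$, so we may arrange $\Gamma=1$. Then $2\psi_-^T\psi_+$ is unitary. Write it as $S+B$, with $S$ symmetric and $B$ antisymmetric, and set

$$Y=B^\dagger B=1-S^\dagger S,\qquad \Theta=(1-tY)^{-1}.$$

The matrix $Y$ vanishes when time-reversal symmetry is intact. For functions of $v\in\mathbb C^N$ define

$$\mathsf E[\phi]=\frac{\det(1-tY)^{1/2}}{q!\;w^{N+q}}\int_{\mathbb C^N}\phi(v)\,|\ell v|^{2q}\,e^{-v^\dagger v+\sqrt s\,\mathrm{Re}\,v^TSv}\,\frac{d^{2N}v}{\pi^N}.\tag{14}$$

With $I_1=v^\dagger Y\Theta v$, $I_2=v^TSY\Theta v$ and $I_3=v^\dagger S^\dagger B\Theta v$, let $\mathbf f=(f_1,\dots,f_4)$ have the components

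$$f_1=z\,\mathsf E[1],\quad f_2=\frac z{w^2}\mathsf E\big[z^2I_1^2+t|I_2|^2+|I_3|^2\big],\quad f_3=\frac{z^2}{w}\mathsf E[I_1],\quad f_4=\frac{z\,\mathsf E[\mathrm{Re}\,I_2]}{w\sqrt P}.\tag{15}$$

Then $f_1(1,1)=J^q$. For real $q>-1$, the Cauchy–Schwarz inequality gives

$$f_1,f_2,f_3\ge0,\qquad f_3^2+Ptf_4^2\le f_1f_2 .\tag{16}$$

These four functions obey closed equations. Let $\mathcal L$ be the generator of $\psi$. Appendix A shows that

$$\mathcal L\,\mathbf f=\big(\mathcal H_q+N^{-1}\mathcal K_1+N^{-2}\mathcal K_2\big)\mathbf f ,\tag{17}$$

where the operators on the right act on $w,z$ and do not depend on $N$. With $H=\partial_wP\partial_w+\partial_zt\,\partial_z-\kappa^2(w^2-z^2)$, the transfer operator $\mathcal H_q$ is

$$\begin{aligned}
(\mathcal H_qf)_1&=[H+(q-1)(q-2)]f_1+4(wzf_3+Ptf_4),\\
(\mathcal H_qf)_2&=[H+q(q+1)]f_2+2\kappa^2f_1+4\kappa^2(wzf_3+Ptf_4),\\
(\mathcal H_qf)_3&=[H-2z^{-2}+q(q-1)]f_3+2wz(f_2+\kappa^2f_1),\\
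(\mathcal H_qf)_4&=[H+2D-2Z+q(q-1)]f_4+2(f_2+\kappa^2f_1).
\end{aligned}\tag{18}$$

### 4.2. The principal eigenvalue

The boundary conditions have a simple geometric form. Regard $(w,\sqrt Pe^{i\theta})$ as a point of the hyperbolic plane, and $(z\mathbf n,\sqrt t\,e^{i\theta'})$, with $\mathbf n\in S^2$, as a point of $S^4$. On the product of these manifolds introduce the scalars $F_{1,2}=f_{1,2}/z$ and the $\mathbb R^5$-valued fields

$$\mathbf F=z^{-1}\big(f_3\mathbf n,\ \sqrt{Pt}\,e^{i(\theta+\theta')}f_4\big),\qquad \mathbf x=\big(wz\,\mathbf n,\ \sqrt{Pt}\,e^{i(\theta+\theta')}\big).$$

Then $\mathcal H_q=\nabla^2-\kappa^2(w^2-z^2)+q(q-1)-2+\mathsf B$, where

$$\mathsf BF=\big((2-2q)F_1+4\mathbf x\!\cdot\!\mathbf F,\ \ 2qF_2+2\kappa^2F_1+4\kappa^2\mathbf x\!\cdot\!\mathbf F,\ \ 2(F_2+\kappa^2F_1)\mathbf x\big).$$

We let it act on square-integrable fields of the above form. The potential is confining and $\mathsf B=O(w)$. Hence $\mathcal H_q$ is an analytic family with compact resolvent, and it generates a compact semigroup [19].

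The off-diagonal entries of (18) are positive and connect all four components, so for real $q$ the semigroup is positive and irreducible. The Perron–Frobenius theorem for compact irreducible semigroups [20] states that it has an algebraically simple, strictly dominant real eigenvalue, and that this is the only eigenvalue with a positive eigenfunction. We denote it by $\Lambda(q)$ and its eigenfunction by $f^q$. Section 5 shows that this agrees with the definition in Theorem 1.

Both $\Lambda(q)$ and $f^q$ are analytic near the real $q$ axis. The field is smooth, and $F_1,F_2>0$ everywhere by the strong maximum principle. Since $|\nabla\ln w|\le1$, conjugating by a power of $w$ is a lower-order perturbation. Therefore $f^q$ and its derivatives decrease faster than any power of $w$, locally uniformly in $q$.

The eigenfunction also satisfies (16). Indeed, along the flow $\dot F=\mathsf BF$ the derivative of $F_1F_2-|\mathbf F|^2$ is $2F_1(F_2+\kappa^2F_1)$. So this flow preserves the convex cone $F_1,F_2\ge0$, $|\mathbf F|^2\le F_1F_2$. The heat flow and scalar potentials preserve it too. By Trotter's formula so does $e^{x\mathcal H_q}$, and we let $x\to\infty$.

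Finally, define

$$\langle\!\langle f',f\rangle\!\rangle=\int\big(f_2'f_1+f_1'f_2+2f_3'f_3+2Ptf_4'f_4\big).\tag{19}$$

By (18), the transpose of $\mathcal H_q$ under this pairing is $\mathcal H_{1-q}$. Consequently $\Lambda(q)=\Lambda(1-q)$.

### 4.3. Relation to the conductance

Consider the following function of the state $(\psi,\ell)$:

$$h_q=\langle\!\langle f^{1-q},\mathbf f\,\rangle\!\rangle .$$

Appendix B proves that for $q>-1$, uniformly in $N$ and in the state,

$$cJ^q\le h_q\le CJ^q,\qquad |\mathcal Lh_q-\Lambda(q)h_q|\le CJ^q/N .\tag{20}$$

At fixed $N$ the ratio $h_q/J^q$ is a smooth function on a compact manifold, so $\frac{d}{dx}\langle h_q\rangle=\langle\mathcal Lh_q\rangle$. Since $J=1$ at $x=0$, Gronwall's inequality gives

$$|\ln\langle J^q\rangle-x\Lambda(q)|\le C(1+x/N).$$

Together with Lemma 1, this proves (11).

For $q\ge\frac12$, use $g^q\le N^{q-q'}g^{q'}$ and let $q'\uparrow\frac12$. The upper limit of $x^{-1}\ln\langle g^q\rangle$ is then at most $\Lambda(\frac12)$. The matching lower limit follows from the convexity of $\ln\langle g^q\rangle$ in $q$, because $\Lambda'(\frac12)=0$.

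## 5. Separation of variables

Write an eigenvalue of $\mathcal H_q$ as $q(q-1)+\mu$, and substitute

$$\kappa^2f_1=\Omega-q\Pi,\qquad f_2=\Omega+q\Pi .\tag{21}$$

The eigenvalue equation follows from the system below, and for $q\ne0$ is equivalent to it:

$$\begin{aligned}
(H-\mu)\Pi&=-2\Omega,\\
(H-2z^{-2}-\mu)f_3&=-4wz\,\Omega,\\
(H+2D-2Z-\mu)f_4&=-4\Omega,\\
(H+2-\mu)\Omega+4\kappa^2(wzf_3+Ptf_4)&=2q(1-q)\Pi .
\end{aligned}\tag{22}$$

**Lemma 2.** *Let an admissible triple satisfy (8). Put $\hat U=Ay_1U-\tilde U$ and $\hat V=(1-Ay_2)V+\tilde V$. Then*

$$\Pi=UV,\quad \Omega=U\hat V-\hat UV,\quad f_3=wz\,UV+\frac{(1-A)\tilde U\tilde V}{\kappa^2wz},\quad f_4=UV-\frac{A}{\kappa^2}G_1G_2\tag{23}$$

*gives an eigenfunction of $\mathcal H_q$ with eigenvalue (9).*

*Proof.* For a variable $u$ and a parameter $y$, put

$$\mathcal S_u=\partial_u(u^2-1)\partial_u-\kappa^2(u^2-1+A)+Q(y).$$

With $\mu=Q(y_2)-Q(y_1)$ we have $H-\mu=\mathcal S_w-\mathcal S_z$, and $q(q-1)+\mu$ equals (9). The first equations of (6) and (7) can be written as

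$$(w^2-1)U'=w\hat U+\frac{(1-A)\tilde U}{w},\qquad (z^2-1)V'=z\hat V-\frac{V+(1-A)\tilde V}{z}.$$

Differentiating (6) and (7) once more, we obtain

$$\begin{aligned}
\mathcal SX&=2\hat X, &\mathcal S\hat X&=2\hat X+[\kappa^2(4u^2-2)-2Q(y)]X,\\
\mathcal S'(uX)&=u(4\hat X+2X)\pm2(1-A)\tilde X/u, &\mathcal S'(\tilde X/u)&=\mp2\kappa^2uX,\\
\mathcal S''X&=4\hat X+2X\mp2AG, &\mathcal S''G&=\mp2\kappa^2X .
\end{aligned}\tag{24}$$

Here $\mathcal S''=\mathcal S+2u\partial_u+2$. The upper signs refer to $(u,X,G,y)=(w,U,G_1,y_1)$ with $\mathcal S'=\mathcal S$. The lower signs refer to $(z,V,G_2,y_2)$ with $\mathcal S'=\mathcal S+2z^{-2}$.

The three rows of (24) give the first three equations of (22). For the fourth, note that

$$(H+2-\mu)\Omega=4\hat U(\hat V-V)-\big[4\kappa^2(w^2+z^2-1)-2Q(y_1)-2Q(y_2)\big]UV,$$

$$\kappa^2(wzf_3+Ptf_4)=\kappa^2(w^2+z^2-1)UV+(1-A)\tilde U\tilde V+A(\tilde U-y_1U)(\tilde V-y_2V).$$

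When four times the second line is added to the first, every term containing $\tilde U$ or $\tilde V$ cancels. What remains is $2Q(y_1+y_2)UV$, which equals $2q(1-q)\Pi$ by (8).

At $z=0$ the admissible solution is odd, with $V=O(z)$ and $\tilde V=O(z^3)$. At infinity, $U$ behaves as a power of $w$ times $e^{-\kappa w}$, and $\tilde U\sim\kappa wU$. So (23) defines a smooth, square-integrable field, and $\Omega\not\equiv0$. ∎

*Completion of the proof of Theorem 1.* By Lemma 2, the quantity (9) never exceeds the principal eigenvalue. It remains to show that the principal eigenfunction has the form (23).

The solutions of (6) and (7) selected at each endpoint depend analytically on the parameters. Admissibility is thus the vanishing of two analytic Wronskians, $\mathcal W_1(A,y_1)$ and $\mathcal W_2(A,y_2)$. At $A=0$ these have simple zeros, corresponding to

$$U=e^{-\kappa w},\quad \tilde U=\kappa wU,\quad y_1=\kappa;\qquad V=\sinh\kappa z,\quad \tilde V=zV'-V,\quad y_2=\kappa\mathsf L .\tag{25}$$

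The implicit function theorem gives analytic functions $y_1(A)$ and $y_2(A)$, and (8) then gives $A(q)$ near $q=0$. At $q=0$ all four components of the resulting eigenfunction are positive, so it is the principal one and $\Lambda(0)=0$. Because this eigenvalue is simple and isolated, (23) remains principal for small $q$.

We now continue the parameters to all $q\le\frac12$. Define $\Omega$ and $\Pi$ from $f^q$ by (21). They are analytic in $q$, including at $q=0$ by the previous paragraph.

The first line of (18) gives $(\mu-H)f_1>0$. Pairing with the ground state of $H$ shows that $\mu$ lies above the spectrum of $H$. Hence $\Pi=2(\mu-H)^{-1}\Omega$ is positive, and

$$\Delta(q)=\Omega(1,1)/\Pi(1,1)$$

is analytic. Positivity of $F_1$ and $F_2$ gives $\Delta>|q|$.

The system (22) is unchanged by $q\to1-q$. The same $\Omega,\Pi,f_3,f_4$ therefore yield an eigenfunction of $\mathcal H_{1-q}$ with eigenvalue $\Lambda(1-q)$. It is a positive multiple of $f^{1-q}$, since $f_3>0$. Thus $\Delta>|1-q|$ as well.

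For small $q$, equations (23) and (8) give $\Delta=1+(1-A)(y_1+y_2)$ and $A(y_1+y_2)\Delta=q(1-q)$. Solving these and using (9), we find

$$y_1+y_2=\frac{(\Delta-q)(\Delta-1+q)}{\Delta},\qquad A=\frac{q(1-q)}{(y_1+y_2)\Delta},\qquad y_1=\frac{(y_1+y_2)\Lambda(q)}{2q(q-1)} .$$

By the bounds on $\Delta$, the right-hand sides are analytic for all $q\le\frac12$, and the first is positive. The identities $\mathcal W_1=\mathcal W_2=0$, (8) and (10), and the equality of (9) with $\Lambda(q)$, persist by analytic continuation. ∎

## 6. Fluctuations of the conductance

We now prove Theorem 2. The ratios $\rho=\tilde U/(wU)$ and $R=\tilde V/V$ satisfy

$$\rho'=\rho^2-\kappa^2+A\,\frac{\rho^2-2w\rho y_1+y_1^2}{w^2-1},\qquad zR'=\kappa^2z^2-R-R^2+A\Big[R^2+\frac{z^2(R-y_2)^2}{1-z^2}\Big],$$

with $\rho(1)=y_1$, $\rho(\infty)=\kappa$, $R(0)=0$ and $R(1)=y_2$. Linearizing about (25), we obtain at $A=0$

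$$\frac{dy_1}{dA}=2\kappa^2\int_1^\infty\frac{e^{-2\kappa(w-1)}}{w+1}\,dw=\dot y_1,$$

$$\sinh^2\!\kappa\;\frac{dy_2}{dA}=\int_0^1\Big[\Big(\kappa\cosh\kappa z-\frac{\sinh\kappa z}{z}\Big)^2+\kappa^2\frac{(z\cosh\kappa z-\coth\kappa\,\sinh\kappa z)^2}{1-z^2}\Big]dz .$$

The first term integrates to $\kappa^2\int_0^1\cosh^2\kappa z\,dz-\sinh^2\kappa$. The second equals half the integral over $(-1,1)$ with $1-z^2$ replaced by $1-z$. Using

$$z\cosh\kappa z-\coth\kappa\,\sinh\kappa z=\frac{\sinh\kappa(1-z)}{\sinh\kappa}-(1-z)\cosh\kappa z,$$

it evaluates to

$$-\kappa^2\int_0^1\cosh^2\kappa z\,dz+\frac{\kappa^2}{2\sinh^2\kappa}\int_0^{2\kappa}\sinh^2u\,\frac{du}u .$$

Hence $dy_2/dA=\dot y_2$. By (8), $A=q/[\kappa^2(1+\mathsf L)(1+\coth\kappa)]+O(q^2)$. Expanding (10) to second order gives (13).

For the limit theorem, Appendix C shows that $h_0$ is a positive constant, so $\mathcal Lh_0=0$ exactly. By Appendix B, the functions $J^{-q}h_q$ and $NJ^{-q}(\mathcal L-\Lambda(q))h_q$ are holomorphic and uniformly bounded in a disc around $q=0$. By the Schwarz lemma they equal $h_0+O(q)$ and $O(q)$ respectively. For small real $q$, Gronwall's inequality now gives

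$$\ln\langle J^q\rangle=x\Lambda(q)+O\big(|q|(1+x/N)\big).$$

Take $q=\theta/\sqrt x$ with $1\ll x\ll N^2$. The moment generating function of $(\ln J+\gamma x)/\sqrt x$ tends to $e^{\sigma^2\theta^2/2}$. Lemma 1 gives $\langle\ln^2(J/g)\rangle\le C\ln^2N$, which is $o(x)$ by assumption. This transfers the conclusion to $\ln g$. ∎

## 7. Comparison with earlier results

*Localization length.* By (13), the field multiplies the typical decay length by $1+\coth\kappa-1/\kappa$. This factor rises from 1 to 2, in agreement with (1). At weak field it is linear in $\kappa$, whereas the approximations of [12, 13] are quadratic.

*Single-parameter scaling.* Both parabolas in (1) have $\sigma^2=2\gamma$. In the crossover, (13) gives

$$\frac{\sigma^2}{2\gamma}=1-\frac23\,\kappa\ln\frac1\kappa+O(\kappa)\quad(\kappa\to0),\qquad \frac{\sigma^2}{2\gamma}=1-\frac1{32\kappa^3}+O(\kappa^{-4})\quad(\kappa\to\infty).$$

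At $\kappa=0.2$ the ratio is about $0.93$. The crossover therefore cannot be described by a field-dependent localization length alone.

*Average conductance.* Let $0<q<1$, and let the superscript 0 denote the positive solution at $q=\mu=0$. Multiply the last three equations of (22) by $\kappa^2f_3^0$, $\kappa^2Ptf_4^0$ and $\Omega^0$, add them and integrate by parts. This gives

$$-\mu\int\big(\Omega^0\Omega+\kappa^2f_3^0f_3+\kappa^2Ptf_4^0f_4\big)=2q(1-q)\int\Omega^0\Pi>0 .$$

Thus $\Lambda(\frac12)<-\frac14$. At every finite $\kappa$ the average conductance decays strictly faster than in the unitary class, which agrees with the simulations of [15]. The prediction of [14] concerns a different correlation function, which we have not computed.

## 8. Conclusion

We have determined the exponential rates of all conductance moments of order $q>-1$ for thick isotropic wires, throughout the OE–UE crossover. They follow from two ordinary differential systems that share the parameter $A$. The mean and variance of $\ln g$ are explicit, while the other rates are given implicitly by the boundary conditions of (6) and (7).

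The equations of Appendix A are exact at every $N$, but we have separated them only for $N\to\infty$. The SE–UE crossover, whose cavity version is solved in [5], is not treated here.

## Appendix A. Equations for the generating functions

Write $\mathcal L=\mathcal L_++(\kappa/N)^2\mathcal L_-$, where $\mathcal L_\pm$ is generated by $W_\pm$. In any basis, define $S$ and $B$ by $S+B=2\psi_-^T\psi_+$. Under $\mathcal L_+$ the matrix $B$ is constant and $F=S$ moves. Under $\mathcal L_-$ the matrix $S$ is constant and $F=B$ moves. Itô's formula gives

$$d\Gamma=2(\psi_+^\dagger dW\psi_-+\text{h.c.})+2(N\pm1)\Gamma\,dx,$$

$$dF=2(\psi_-^TdW\psi_-+\psi_+^Td\overline W\psi_+)+2(N\pm1)F\,dx .$$

It suffices to calculate at $\Gamma=1$. With numerals standing for indices, the covariations per unit length are

$$\begin{aligned}
d\Gamma_{12}\,d\Gamma_{34}&=2\delta_{14}\delta_{32}\pm2(\bar S_{31}S_{42}-\bar B_{31}B_{42}),\\
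d\Gamma_{12}\,dF_{34}&=2(\delta_{13}F_{24}+\delta_{14}F_{32}),\\
dF_{12}\,dF_{34}&=2(S_{13}S_{24}+B_{13}B_{24})\pm2(S_{14}S_{23}+B_{14}B_{23}),\\
dF_{12}\,d\bar F_{34}&=2(\delta_{13}\delta_{24}\pm\delta_{14}\delta_{23}).
\end{aligned}\tag{A.1}$$

**Fock space.** Consider polynomials in commuting variables $v_1,\dots,v_N$ and anticommuting variables $\chi_1,\dots,\chi_N$. Use the Fock product, in which each variable is adjoint to its derivative. The operators $\epsilon=\chi\cdot\partial_v$ and $\iota=v\cdot\partial_\chi$ are mutually adjoint. Put

$$\sigma_0=v^TSv,\qquad\sigma_1=v^TS\chi,\qquad\beta_1=v^TB\chi,\qquad\beta_2=\chi^TB\chi .$$

Their nonzero images are $\epsilon\sigma_0=2\sigma_1$, $\iota\sigma_1=\sigma_0$, $\epsilon\beta_1=\beta_2$ and $\iota\beta_2=2\beta_1$. A subscript $S$ or $B$ restricts $\epsilon$ or $\iota$ to the factors of that type.

Let $e,e'$ be monomials in these four forms, with the same degrees in $S$, $B$, $v$ and $\chi$. For an integer $q\ge0$, let $q!\,(e',e)$ be the Fock product of $(\ell v)^qe'$ with $[(\ell v)^qe]\circ\Gamma^{-1}$. Then $(e',e)$ is $J^q$ times a polynomial in $q$. At $\Gamma=1$ it is a Gaussian integral over $v$ with weight $|\ell v|^{2q}/q!$. Identities proved for integers therefore hold for all $\mathrm{Re}\,q>-1$.

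Abbreviate $[O]=(Oe',Oe)$ and $\{O\}=(Oe',e)+(e',Oe)$. Put $\hat a=N+q+\deg_v$ and $\hat b=N-\deg_\chi$. Let $n$ be the degree in $F$, and let $n_0$ and $n_1$ count the arguments $v$ and $\chi$ in those factors. Then

$$\begin{aligned}
\mathcal L_\pm(e',e)={}&\pm\big([\sigma_0]-2[\sigma_1]+2[\beta_1]-[\beta_2]\big)\pm2\big([\iota_B]-[\iota_S]\big)+2\{\iota\epsilon_F-\hat an_0-\hat bn_1\}\\
&+\big((\hat a-\hat b)(\hat a+\hat b-1-2N\mp2)+4n(N\pm n)\big)(e',e)+T_\pm .
\end{aligned}\tag{A.2}$$

The four lines of (A.1) contribute to this formula as follows.

1. Expand the substitution by $\Gamma^{-1}$ to second order, with derivatives ordered to the left. The first line gives the first bracket of (A.2), together with $2[\iota]$ and the factor $\hat a(\hat a-1)-\hat b(\hat b-1)$. The drift of $\Gamma$ gives the factor $-2(N\pm1)(\hat a-\hat b)$.

2. The second line exchanges an argument of $F$ with any other argument, including those of $(\ell v)^q$. The sum of the exchanges is $(\hat a-N)n_0+(\hat b-N)n_1+\epsilon\iota_F-\iota\epsilon_F$, and closed index loops add $2Nn$. The contribution is $-2\{\hat an_0+\hat bn_1+\epsilon\iota_F-\iota\epsilon_F\}$. We move $\epsilon$ across the product and combine it with $2[\iota]$.

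3. The third line and the drift of $F$ multiply each of $e$ and $e'$ by $\pm2n(n-1)+2(N\pm1)n$.

4. The fourth line gives $T_\pm$. With $\partial_k$ the derivative in $\sigma_k$ for $T_+$ and in $\beta_k$ for $T_-$,

$$T_+=4(\partial_0e',\hat a(\hat a+1)\partial_0e)+2(\partial_1e',\hat a(\hat b+1)\partial_1e)-2[\iota\partial_1]+4(\iota\partial_0e',\hat a\partial_1e)+4(\hat a\partial_1e',\iota\partial_0e),$$

$$T_-=4(\partial_2e',\hat b(\hat b-1)\partial_2e)+2(\partial_1e',\hat a(\hat b-1)\partial_1e)+2[\iota\partial_1]-4(\partial_2e',\iota\hat b\partial_1e)-4(\iota\hat b\partial_1e',\partial_2e).$$

**Generating functions.** Take

$$e_0=\frac{(\sigma_0/2)^i(\beta_2/2)^j}{i!\,j!},\qquad e_1=\epsilon_Se_0,\qquad e_2=\iota_Be_0,\qquad e_3=\epsilon_Se_2 .$$

Then $\iota_Se_1=2ie_0$, $\iota_Be_1=-e_3$, $\iota e_3=2ie_2$ and $\epsilon_Be_2=2je_0$. Let $\Phi_k=\sum_{i,j}s^i(-t)^j(e_k,e_k)$ for $k\le3$, and let $\Phi_4$ be the same sum of $\mathrm{Re}\,(e_0,e_3)$.

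For $\lambda^2=-t$, the vector $e^{\lambda\beta_2/2}$ has squared norm $\det(1-tY)^{1/2}$. Its normal and anomalous contractions are $(1-tBB^\dagger)^{-1}$ and $\lambda\bar B(1-tBB^\dagger)^{-1}$. Wick's theorem therefore gives

$$w^{-N-q}(\Phi_0,\dots,\Phi_4)=\mathsf E\big[\,1,\ \ sI_0,\ \ -tI_1,\ \ -st(I_0I_1-t|I_2|^2-|I_3|^2),\ \ -t\sqrt s\,\mathrm{Re}\,I_2\,\big],$$

where $I_0=v^\dagger(1-Y)\Theta v=v^\dagger v-z^2I_1$.

From now on $i=s\partial_s$, $j=t\partial_t$, $a=N+q+2i$ and $b=N-2j$ are operators. Inserting $v^\dagger v$ in the Gaussian integral acts as $\hat a$. Hence

$$\Phi_1=s\big(a\Phi_0+z^2t^{-1}\Phi_2\big),\tag{A.3}$$

$$w^{-N-q}\big(\Phi_0,\ \Phi_3-s(a+1)\Phi_2,\ \Phi_2,\ \Phi_4\big)=\Big(\frac{f_1}z,\ \frac{Ptf_2}z,\ -\frac{wtf_3}{z^2},\ -\frac{Ptf_4}z\Big).\tag{A.4}$$

In particular, $\mathbf f$ defines a smooth field in the sense of section 4.2.

The first bracket of (A.2) acts as the operator $\mathcal R$ given by

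$$\begin{aligned}
\mathcal R\Phi_0&=4(s^{-1}i^2+t^{-1}j^2)\Phi_0-2s^{-1}\Phi_1-2t^{-1}\Phi_2,\\
\mathcal R\Phi_2&=4(s^{-1}i^2+t^{-1}(j-1)^2)\Phi_2-2s^{-1}\Phi_3,\\
\mathcal R\Phi_3&=4(s^{-1}(i-1)^2+t^{-1}(j-1)^2)\Phi_3,\\
\mathcal R\Phi_4&=4(s^{-1}i(i-1)+t^{-1}j(j-1))\Phi_4 .
\end{aligned}$$

Put $d=a-b$ and

$$\Sigma_+=d(a+b-2N-3)+4i(N+i)-8i(a-1),\qquad \Sigma_-=d(a+b-2N+1)+4j(N-j)-8jb .$$

Then (A.2) reads $\mathcal L_\pm=\pm\mathcal R+\Sigma_\pm+\mathcal M_\pm$, where

$$\begin{aligned}
\mathcal M_+\Phi_0&=sa(a+1)\Phi_0+2\Phi_2-4\Phi_4,\\
\mathcal M_+\Phi_2&=[2d-8i+s(a+1)(a+2)]\Phi_2,\\
\mathcal M_+\Phi_3&=[4d-8i+sa(a+1)]\Phi_3+[2s(a+1)(4i+2+b)-8i^2]\Phi_2,\\
\mathcal M_+\Phi_4&=[2d-4i+sa(a+1)]\Phi_4-2\Phi_3+2s(a+1)\Phi_2,\\[3pt]
\mathcal M_-\Phi_0&=-tb(b-1)\Phi_0-2\Phi_2,\\
\mathcal M_-\Phi_2&=-[2d+t(b-1)(b-2)]\Phi_2-2ta(b-1)\Phi_0,\\
\mathcal M_-\Phi_3&=[8j-4d-t(b-2)(b-3)]\Phi_3+8i^2(\Phi_2-t\Phi_0)\\
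&\quad-2t(a-1)(b-2)\Phi_1-8i[2j+t(b-2)]\Phi_4,\\
\mathcal M_-\Phi_4&=[4j-2d-t(b-1)(b-2)]\Phi_4-4i[2j+t(b-1)]\Phi_0 .
\end{aligned}$$

**Change of variables.** Insert (A.3) and (A.4). With $k=N+q$, the operators become $2i\to P(k+D)$ and $2j\to-tz^{-1}\partial_z$. For $\mathcal L_+$ all dependence on $N$ cancels, and the result is (18) with $\kappa=0$.

For $\mathcal L_-$, put $K(\alpha,\beta;n)=-P(D+\alpha)(D+\beta)-t(Z-n)(Z-n+1)-2D+2Z$. The result is

$$\begin{aligned}
\mathcal L_-f_1&=[K(k,N-q-1;N+1)+q(q+1)-2]f_1-4wzf_3,\\
\mathcal L_-f_2&=[K(k+2,N-q+5;N-3)+q(q-3)-8N]f_2+2[k(k-1)-\partial_wP\partial_w]f_1\\
&\quad+4\big((k+1)w+P\partial_w\big)\big((N-2)z+z^{-1}+t\partial_z\big)f_3+4(D+k)(N-1-Z)Ptf_4,\\
\mathcal L_-f_3&=[K(k+1,N-q+2;N-1)+q(q-1)+2-4N]f_3-2wzf_2\\
&\quad+2(kw+P\partial_w)(Nz-z^{-1}+t\partial_z)f_1,\\
\mathcal L_-f_4&=[q(q-1)-(D+k)(D+N-q+1)P-(Z-N)(Z-N+1)t]f_4\\
&\quad+2(D+k)(N-Z)f_1 .
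\end{aligned}\tag{A.5}$$

This is quadratic in $N$. The coefficient of $N^2$ is exactly the coefficient of $\kappa^2$ in (18), which proves (17).

## Appendix B. Estimates uniform in the number of channels

Let $m=1+\mathrm{tr}\,Y$. Without the factor $|\ell v|^{2q}/q!$, the measure in (14) is Gaussian, with total mass

$$\frac{\det(1-tY)^{1/2}}{\det(1+PY)^{1/2}}\le C\,e^{-m\,(t+\min(P,1))/4}.$$

Its real covariance matrix lies between $\frac14$ and $w^2$.

We have $zI_1\le v^\dagger Yv/z$ and $|I_2|\le v^\dagger Yv/z$. The quadratic form $I_3$ has mean zero, because its mean is the trace of a symmetric matrix times an antisymmetric one. Its matrix has squared Hilbert–Schmidt norm at most $\mathrm{tr}\,Y/z^2$. Since $q>-1$, the factor $|\ell v|^{2q}$ has a finite moment of some order above one. Hölder's inequality thus gives

$$f_1+f_2\le CJ^qw^Cz^{-1}m^2\,e^{-m\,(t+\min(P,1))/4}.\tag{B.1}$$

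By (16), the same bound holds for $f_3$ and $\sqrt{Pt}\,|f_4|$. Integrating the exponential near $P=t=0$ cancels the factor $m^2$. Therefore

$$|\langle\!\langle\phi,\mathbf f\rangle\!\rangle|\le C_\phi J^q$$

whenever the components of $\phi$ are $O(z)$ and rapidly decreasing in $w$. Taking $\phi=f^{1-q}$ gives the upper bound on $h_q$.

At fixed $N$, the derivatives of $\mathbf f$ with respect to the state grow at most polynomially in $w$. So $\mathcal L$ may be taken inside the pairing, and we can use (17) and integrate by parts.

There are no boundary terms. The operator $K$ equals $-\partial_wPw^2\partial_w-\partial_ztz^2\partial_z$ up to polynomial multiples of $P\partial_w$, $t\partial_z$ and 1. Every other derivative in (A.5) comes with a factor $P$ or $t$, either explicitly or from (19). At $z=0$, components 1, 2 and 4 are odd and component 3 is $O(z^2)$.

The same observations show that the transposes of $\mathcal K_1$ and $\mathcal K_2$ map $f^{1-q}$ to functions $\phi$ of the above kind. This proves the last bound in (20). Taking absolute values inside (14) extends both upper bounds uniformly to complex $q$ near zero.

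For the lower bound, note that the integrand of $h_q$ is nonnegative, because both factors satisfy (16). In a fixed neighbourhood of $w=z=1$, the eigenfunction has $f_1,f_2\ge c$ and $Ptf_4^2\le\frac14f_1f_2$. There the integrand is at least $c(f_1+f_2)$, where $f_1,f_2$ now denote the components of $\mathbf f$.

Restrict to $P,t\le c/m$, a region of area of order $m^{-2}$. On it the Gaussian mass is bounded below and the covariance is bounded. By the Paley–Zygmund inequality, $I_1\ge c\,\mathrm{tr}\,Y$ with probability bounded below. Also $|\ell v|^2$ is comparable to $J$ outside an event of arbitrarily small probability. Hence $f_1$ is comparable to $J^q$, and $f_3\ge cJ^q\,\mathrm{tr}\,Y$. By (16),

$$f_1+f_2\ge f_1+f_3^2/f_1\ge cJ^qm^2 ,$$

and so $h_q\ge cJ^q$.

## Appendix C. The function $h_0$ is constant

At $q=0$ the adjointness of $\epsilon$ and $\iota$ applies directly to the monomials $e_k$. It gives

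$$\Phi_1=2i\Phi_0-\Phi_4,\qquad\Phi_2=2j\Phi_0+\Phi_4,\qquad\Phi_3=2i\Phi_2-2j\Phi_4 .$$

By (A.3) and (A.4), these relations become

$$\partial_wf_1=-zf_3-wtf_4,\qquad\partial_z\frac{f_1}z=\frac{wf_3}z-Pf_4,\qquad f_2=-\frac{\partial_wf_3}z-\partial_z\frac{tf_4}z .\tag{C.1}$$

The eigenfunction $f^*=f^{1}$ is obtained from (21), (23) and (25) with $q=1$, since the result is positive. Writing $\mathrm{sh}=\sinh\kappa z$ and $\mathrm{ch}=\cosh\kappa z$,

$$e^{\kappa w}f^*=\Big(\frac{w\,\mathrm{sh}+z\,\mathrm{ch}}\kappa-\frac{\mathrm{sh}}{\kappa^2},\ \ \kappa(w\,\mathrm{sh}+z\,\mathrm{ch})+\mathrm{sh},\ \ wz\,\mathrm{sh}+\mathrm{ch}-\frac{\mathrm{sh}}{\kappa z},\ \ \mathrm{sh}\Big).$$

Put $p=e^{-\kappa w}(w\,\mathrm{sh}+\mathrm{ch}/z)$. Using (C.1), the integrand of $h_0$ equals

$$-\partial_w\Big[p f_1+\frac{f_1^*f_3}z\Big]-\partial_z\Big[\frac tz\big(f_1^*f_4+f_4^*f_1\big)\Big].$$

Only the boundary $w=1$ contributes. There $p=z^{-1}\partial_zf_1^*$ and $f_3/z=\partial_z(f_1/z)$. Since $f_1(1,1)=1$ at $q=0$,

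$$h_0=\int_0^1\partial_z\frac{f_1^*f_1}{z}\bigg|_{w=1}dz=f_1^*(1,1),$$

which is positive and independent of the state and of $N$.
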